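\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hfill $\blacksquare$}
\newcommand{\pf}{\par\vspace{1ex}\noindent\textbf{\textit{Proof:}} }
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\inte}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Securing Unstable Linear Plants Against Hijacked Actuators\\ Through Local Actuator Limiters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Artificial actuator limits can keep an attacker from driving a stable plant into dangerous states. On an unstable plant they also remove authority that the controller needs. We ask when an LTI plant can be both stabilized and secured. The plant starts at rest, must stay in a bounded neighborhood of the origin under sufficiently small persistent disturbances, and may have any $p$ actuators and any $q$ sensors hijacked. Each actuator has a limiter that sees only its own commands and may be nonlinear, time-varying, and dynamic. For a continuous-time plant sampled fast enough, suitable limiters and a controller exist if and only if two conditions hold. The plant must stay detectable after losing any $2q$ sensors. At each eigenvalue in the closed right half-plane, the actuators must admit weights that make any $p$ of them a strict minority along every left eigenvector. The controller need not know which channels are hijacked. The second condition follows from having $2p+1$ disjoint stabilizing groups of actuators, but not from stabilizability after the loss of any $2p$ actuators. For discrete-time plants we give an exact test when $p=1$, and when the sensors are honest and the controller is told the hijacked set. With honest state measurements, and geometric multiplicity one for each eigenvalue with $|\lambda|\ge1$, it need not be told. The test is then that more than $(1+|\lambda|)p$ actuators drive each such mode.
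\end{abstract}

\section{INTRODUCTION}

An adversary who takes over the command channel of an actuator can send anything that the legitimate controller could have sent. Kafash, Giraldo, Murguia, C\'ardenas, and Ruths \cite{source} proposed a defense that survives such a takeover: tighten the saturation levels until no command sequence can reach a dangerous state. Later work developed the design of these limits \cite{operators,daria} and introduced input filters for the same purpose \cite{filter}. The method of \cite{source} bounds the open-loop reachable set, which is unbounded for an unstable plant \cite[Remark 1]{source}. That paper ends by asking how stabilization and security should be balanced.

The conflict is sharpest when the plant is unstable. Zero input is then unsafe, and no defense can survive the loss of all actuators. One can still hope to survive the loss of any $p$ of them. The limits must be fixed before the attacker chooses a target, so each actuator has to be weak enough to be overpowered and strong enough to help overpower others. For which plants is this possible, if we allow every kind of limiter that can be installed at a single actuator?

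For sensors the corresponding question has a well-known answer. The state can be estimated despite $q$ corrupted sensors exactly when the plant remains observable, or detectable, without any $2q$ of them \cite{fawzi,chong,nakahira}. The actuator results that we know of address other settings. In \cite{yang}, attacked actuators are isolated and switched off, which requires a trusted switch. Bouvier and Ornik \cite{bouvier} characterize global stabilizability when the input bounds are given, the lost actuators are known, and their inputs are measured instantly. Their condition excludes exponentially unstable plants, and \cite{delay} gives sufficient conditions under delay. Closest to our thresholds is the work of Trodden, Maestre, and Ishii \cite{trodden}. They split a fixed input set between attacker and defender and use the dominant eigenvector to bound the fraction that the attacker may hold. Their bound is below one half for unstable plants, and our factor $1+|\lambda|$ has the same origin. None of these works determines what can be achieved by designing the limiters.

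We make three contributions. All concern a bounded safe set, a plant that starts at rest, and sufficiently small persistent disturbances.

First, we prove a necessary condition that holds for all local limiters and all controllers (Theorem~\ref{thm:nec}). It is a weighted-majority version of the Popov--Belevitch--Hautus (PBH) test.

Second, we construct finite-memory limiters (Theorem~\ref{thm:suf}) that attain this condition for every continuous-time plant under fast sampling (Theorem~\ref{thm:main}). This covers output feedback, simultaneous sensor attacks, and an unknown set of hijacked channels. For discrete-time plants, the construction attains the condition in the three cases of Corollary~\ref{cor:exact}. Outside those cases a gap can remain.

Third, we relate the condition to actuator redundancy (Theorem~\ref{thm:index}). Under fast sampling, the analogue of the sensor rule is correct for $p=1$ and for modes of geometric multiplicity one, but it fails in general for $p=2$. On the other hand, $2p+1$ disjoint stabilizing groups of actuators always provide enough redundancy, however dissimilar they are. We close with a plant that no constant saturation can secure, and with a vehicle platoon.

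\section{BACKGROUND}

Consider the discrete-time plant
\begin{equation}\label{eq:plant}
x_{k+1}=Fx_k+Gu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_0=0,
\end{equation}
with $x_k\in\R^n$ and $G=[g_1,\dots,g_m]$. The inputs have physical bounds $u_{i,k}^2\le\gamma_i$, where $\gamma_i>0$. The disturbance and the noise satisfy $\|w_k\|,\|v_k\|\le\delta$ in the Euclidean norm. The complement of the set $\mathcal D$ of dangerous states is bounded and contains a ball around the origin.

A \emph{limiter} for actuator $i$ consists of a command set $\mathcal A_i$ and, for each $k$, a map from the received commands $a_{i,0},\dots,a_{i,k}\in\mathcal A_i$ to an input $u_{i,k}$ within the physical bound. It has no sensors and no link to other limiters. A malformed message is read as a fixed element of $\mathcal A_i$. The saturations of \cite{source}, rate limits, and saturated input filters are examples. A \emph{controller} is any causal map from the measurements received up to time $k$ to the commands sent at time $k$.

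Fix integers $p\ge1$ and $q\ge0$. An \emph{attack} selects a set $T$ of at most $p$ actuators and a set $J$ of at most $q$ sensors. It replaces the commands to the limiters in $T$, and the readings of the sensors in $J$, by arbitrary sequences. It cannot alter the limiters.

\begin{definition}
The plant is \emph{securable} if there are limiters, a controller, and $\delta>0$ such that $x_k\notin\mathcal D$ for all $k$, all attacks, and all admissible $w,v$. It is \emph{securable with disclosure} if this holds when the controller, but not the limiters, may depend on $T$.
\end{definition}

Call an eigenvalue $\lambda$ of $F$ \emph{critical} if $|\lambda|\ge1$. We assume that one exists, since otherwise zero inputs suffice. Let $P$ be the spectral projector for the critical eigenvalues, and put
\[
\mathcal L_\lambda:=\{c\in\C^n\setminus\{0\}\mid c^*F=\lambda c^*\}.
\]
An actuator with $Pg_i=0$ contributes nothing to the inequalities below, and our constructions give it the zero limiter. We omit such actuators.

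Throughout, $S$ denotes a set of at most $2q$ sensors, and $C_S$ is $C$ with the rows in $S$ set to zero. The plant is \emph{$2q$-detectable} if every pair $(F,C_S)$ is detectable. In that case no $g_i$ is unobservable, so the delays
\[
\tau_i^S:=\min\{t\ge1\mid C_SF^{t-1}g_i\ne0\},\qquad d_i:=\max_S\tau_i^S
\]
are at most $n$. If $q=0$ and $C=I$, they all equal $1$.

The central quantity is the attacker's share of a mode under the best weighting of the actuators:
\begin{equation}\label{eq:theta}
\theta_p(\lambda):=\inf_{\beta\ge0}\ \max_{c\in\mathcal L_\lambda,\ |T|\le p}\
\frac{\sum_{i\in T}\beta_i|c^*g_i|}{\sum_{i=1}^m\beta_i|c^*g_i|}.
\end{equation}
The infimum is over the $\beta\in\R^m$ for which the denominator never vanishes. If there are none, $\theta_p(\lambda):=1$. The maximum exists by homogeneity and compactness. We also set
\[
\kappa(\lambda):=\min_{c\in\mathcal L_\lambda}\#\{i\mid c^*g_i\ne0\}.
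\]
By the PBH test, the plant remains stabilizable without any $s$ of its actuators exactly when $\kappa(\lambda)>s$ for all critical $\lambda$.

\begin{lemma}\label{lem:count}
We have $\theta_p(\lambda)\ge\min\{1,p/\kappa(\lambda)\}$, with equality if $\lambda$ has geometric multiplicity one.
\end{lemma}
\pf If $\kappa(\lambda)=0$, both sides are $1$. Otherwise, take $c$ attaining $\kappa(\lambda)$ and let $T$ index the $p$ largest terms, or all terms if there are fewer. If $c$ is unique up to scale, equality is attained with $\beta_i=1/|c^*g_i|$ for the nonzero terms. \qed

\section{RESULTS}

\subsection{Analysis}

A general limiter need not produce a convex, symmetric, or time-invariant set of input sequences. Even so, its influence on one mode can be summarized by one number, a mean width. These numbers are the weights in the next theorem.

\begin{theorem}\label{thm:nec}
If the plant is securable with disclosure, then it is $2q$-detectable, and for each critical $\lambda$ there is $\beta\ge0$ such that
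\begin{equation}\label{eq:nec}
\sum_{i\in T}|\lambda|^{\tau_i^S}\beta_i|c^*g_i|<\sum_{i\notin T}\beta_i|c^*g_i|
\qquad\text{for all } c\in\mathcal L_\lambda,\ |T|\le p,\ |S|\le2q.
\end{equation}
\end{theorem}
\pf Fix a successful design and a number $R$ with $\|x_k\|\le R$ in every run. We compare pairs of runs with the same $T$, with $v=0$, and with opposite disturbances $w$ and $-w$. The symbol $\Delta$ denotes the difference between the two runs.

We hide the sensors in $S$ as in \cite{fawzi}. Partition $S$ into sets $J,J'$ of size at most $q$. In the first run, the sensors in $J$ report the outputs of the second run. In the second, the sensors in $J'$ report the outputs of the first. The received measurements then agree at time $k$ whenever $C_S\Delta x_k=0$.

\emph{Detectability.} Suppose that $Fe=\lambda e$ and $C_Se=0$, with $\lambda$ critical, $\|e\|=1$, and, after a change of phase, $\re e\ne0$. Take $T=\emptyset$ and $w_k=\delta\re((\lambda/|\lambda|)^{k+1-K}e)$ for an integer $K$. By induction, both runs have the same measurements and inputs. Hence $\Delta x_K=2\delta\sum_{k<K}|\lambda|^k\re e$, whose norm exceeds $2R$ for large $K$. This is a contradiction.

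\emph{The case $|\lambda|>1$.} For $\zeta\in\C$, define
\[
W_i(k,\zeta):=\sup\ \re\Big(\zeta\sum_{l\ge k}\lambda^{k-1-l}\Delta u_{i,l}\Big),
\]
where the supremum is over all pairs of command sequences for limiter $i$ that agree before time $k$. This is the support function of a symmetric planar set. The physical limit bounds that set uniformly in $k$. The mean of $W_i(k,\omega\zeta)$ over $|\omega|=1$ therefore equals $\overline W_i(k)|\zeta|$, where $\overline W_i(k)$ is a bounded nonnegative sequence that depends only on $\lambda$ and the limiter.

Fix $T$, $S$, a unit vector $c\in\mathcal L_\lambda$, and $K\ge n$. Let $w_{K-1}=\delta\re c$, and let all other disturbances vanish. Feed each limiter $i\in T$ any two command sequences that agree before time $K-\tau_i^S$. By induction and the definition of $\tau_i^S$, we have $C_S\Delta x_k=0$ for $k<K$. Thus the commands of the honest actuators agree before time $K$. Since $\lambda^{K-k}c^*\Delta x_k\to0$ as $k\to\infty$,
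\[
\sum_{i=1}^m c^*g_i\sum_{l\ge0}\lambda^{K-1-l}\Delta u_{i,l}+2\delta\,c^*\re c=0.
\]
Take real parts, bound the honest terms, and take the supremum over the attacker's sequences. This gives
\[
\sum_{i\in T}W_i\big(K-\tau_i^S,\lambda^{\tau_i^S}c^*g_i\big)+2\delta\|\re c\|^2\le\sum_{i\notin T}W_i(K,c^*g_i).
\]
Replace $c$ by $\omega c$ and average over $|\omega|=1$. The mean of $\|\re(\omega c)\|^2$ is $1/2$, so
\begin{equation}\label{eq:width}
\sum_{i\in T}|\lambda|^{\tau_i^S}\,\overline W_i(K-\tau_i^S)\,|c^*g_i|+\delta\le\sum_{i\notin T}\overline W_i(K)\,|c^*g_i|.
\end{equation}
Let $\beta$ be a limit point of the Ces\`aro means of the vectors $(\overline W_i(K))_{i=1}^m$. A fixed shift of a bounded sequence does not change such a limit. Averaging \eqref{eq:width} over $K$ therefore gives \eqref{eq:nec}.

\emph{The case $|\lambda|=1$.} Fix $K>2R/\delta$. Let $W_i(\zeta)$ be the supremum of $\re(\zeta\sum_{l<K}\lambda^{K-1-l}\Delta u_{i,l})$ over all pairs of command sequences, and write its mean over phases as $\beta_i|\zeta|$. For a unit $c\in\mathcal L_\lambda$, take $w_l=\delta\re(\bar\lambda^{K-1-l}c)$. From $\re(c^*\Delta x_K)\le2R$ we obtain
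\[
\sum_{i\in T}W_i(c^*g_i)+2\delta\sum_{l<K}\|\re(\bar\lambda^{l}c)\|^2\le\sum_{i\notin T}W_i(c^*g_i)+2R.
\]
After averaging over the phase of $c$, the disturbance term is $K\delta>2R$, and \eqref{eq:nec} follows. \qed

\subsection{Synthesis}

The weights in \eqref{eq:nec} may differ from mode to mode, whereas a saturation offers one level per actuator. Our limiters instead accept a finite set $\mathcal A_i\subset\R^n$ of short waveforms $a=(a(0),\dots,a(n-1))$ and superpose them:
\begin{equation}\label{eq:limiter}
u_{i,k}=\sum_{l=0}^{\min\{k,n-1\}}a_{i,k-l}(l).
\end{equation}
The shapes of the waveforms will enforce a separate budget for each mode. The first sample of a waveform will identify it, so that a hijacked actuator reveals through the plant what it is about to do. Signaling through a plant has been used before in networked control \cite{sahai}.

We begin with the budgets. Let $\lambda$ be critical, with generalized eigenspace $E_\lambda$ and spectral projector $P_\lambda$. Let $N$ be the restriction of $F-\lambda I$ to $E_\lambda$. The space and its scalars are real if $\lambda$ is real, and complex otherwise. For $M>0$, define the compact, convex, symmetric sets
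\[
\mathcal B_i:=\Big\{\sum_{j=0}^{n-1}s_jN^jP_\lambda g_i\ \Big|\ |s_j|\le M^j\Big\}\subset E_\lambda .
\]

\begin{lemma}\label{lem:budget}
We have $F\mathcal B_i\subseteq(|\lambda|+1/M)\mathcal B_i$. If $\alpha,\alpha'\ge0$ satisfy $\sum_i\alpha_i|c^*g_i|<\sum_i\alpha_i'|c^*g_i|$ for all $c\in\mathcal L_\lambda$, then for all large $M$,
\[
\textstyle\sum_i\alpha_i\mathcal B_i\subset\inte\sum_i\alpha'_i\mathcal B_i\qquad\text{in }E_\lambda .
\]
\end{lemma}
\pf The first claim follows from $\lambda\mathcal B_i=|\lambda|\mathcal B_i$ and $N\mathcal B_i\subseteq M^{-1}\mathcal B_i$.

For a linear functional $\ell$ on $E_\lambda$, put $D(\ell):=\sum_i(\alpha_i'-\alpha_i)|\ell P_\lambda g_i|$. If $\ell\ne0$ and $\ell N=0$, then $\ell P_\lambda=c^*$ for some $c\in\mathcal L_\lambda$. Hence $D(\ell)\ge\epsilon\|\ell\|$ on the subspace $\{\ell N=0\}$, for some $\epsilon>0$. The function $D$ is Lipschitz, and the distance from any $\ell$ to that subspace is at most a constant times $\|\ell N\|$. Thus there is $\Lambda$ such that $D(\ell)\ge\epsilon\|\ell\|-\Lambda\|\ell N\|$ for all $\ell$.

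In the direction $\re\ell$, the support functions of the two sums differ by
\[
\sum_{j=0}^{n-1}M^jD(\ell N^j)\ \ge\ \epsilon\|\ell\|+\sum_{j=1}^{n-1}M^{j-1}(\epsilon M-\Lambda)\|\ell N^j\|,
\]
where we used $N^n=0$. For $M\ge\Lambda/\epsilon$ this is at least $\epsilon\|\ell\|$. \qed

\vspace{1ex}
Next we show that the controller can identify the waveforms. An \emph{explanation} of the data received up to time $k$ is a choice of commands $a_{i,s}\in\mathcal A_i$ and admissible $w,v$ for which \eqref{eq:plant} and \eqref{eq:limiter} reproduce the data outside one set of at most $q$ sensors. The true run is always an explanation.

\begin{lemma}\label{lem:decode}
Let the plant be $2q$-detectable. Suppose that for every $S$ the map
\begin{equation}\label{eq:label}
(a_1,\dots,a_m)\mapsto\sum_i a_i(0)\,C_SF^{\tau_i^S-1}g_i
\end{equation}
is injective on $\mathcal A_1\times\dots\times\mathcal A_m$. Then, for all small $\delta$ and all $k$, any two explanations at time $k$ have the same $a_{i,s}$ for $s\le k-d_i$. Their disturbances satisfy $\|\sum_{s<k}F^{k-1-s}\Delta w_s\|\le\Gamma\delta$, where $\Gamma$ depends only on $F$, $C$, and $q$.
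\end{lemma}
\pf Let $S$ be the union of the two exceptional sets of sensors. Choose $L$ so that $F-LC_S$ is stable, and put $e_l:=\sum_{s<l}F^{l-1-s}\Delta w_s$. We prove by induction on $l\le k$ that
\[
\|e_l\|\le\Gamma\delta,\qquad \|C_Se_l\|\le2\delta,\qquad \Delta a_{i,s}=0\ \text{ for } s\le l-\tau_i^S .
\]
Assume these claims at all earlier times. The first claim at time $l$ follows from the stable recursion
\[
e_{t+1}=(F-LC_S)e_t+LC_Se_t+\Delta w_t,\qquad e_0=0.
\]
Inputs of actuator $i$ after time $l-\tau_i^S$ do not affect $C_Sx_l$, and its inputs before that time agree. Therefore
\[
C_S\Delta x_l=C_Se_l+\sum_i\Delta a_{i,\,l-\tau_i^S}(0)\,C_SF^{\tau_i^S-1}g_i,
\]
where terms with negative time index are zero. The left side has norm at most $2\delta$, so the sum has norm at most $(2+\|C\|\Gamma)\delta$. Take $\delta$ so small that this is below the least distance between distinct values of \eqref{eq:label}, for every $S$. The commands in the sum must then agree, which gives the other two claims. \qed

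\begin{theorem}\label{thm:suf}
Let the plant be $2q$-detectable, and put $d:=\max_id_i$.

(a) Suppose that for each critical $\lambda$ there is $\beta\ge0$ with
\begin{equation}\label{eq:suf}
\sum_{i\in T}|\lambda|^{d_i}\beta_i|c^*g_i|<\sum_{i\notin T}\beta_i|c^*g_i|\qquad\text{for all } c\in\mathcal L_\lambda,\ |T|\le p.
\end{equation}
Then the plant is securable with disclosure. If $p=1$, it is securable.

(b) Suppose that each critical $\lambda$ either satisfies $\theta_p(\lambda)<1/(2|\lambda|^d)$, or has geometric multiplicity one and satisfies $\theta_p(\lambda)<1/(1+|\lambda|^d)$. Then the plant is securable.

In both parts, the limiters can be taken of the form \eqref{eq:limiter} with finite command sets.
\end{theorem}
\pf In part (b) we replace every $d_i$ by $d$, which leaves Lemma~\ref{lem:decode} valid. We ignore the physical bounds until Step 4.

\emph{Step 1: one rule per mode.} For each critical $\lambda$ with $\operatorname{Im}\lambda\ge0$, we specify budgets $\mathcal K_i\subset E_\lambda$ and compact symmetric sets $\mathcal E,\mathcal U\subset E_\lambda$. We also give a rule that assigns to each point of $\mathcal U$ \emph{requests} $\rho_i\in\mathcal K_i$ and \emph{forecasts} $b_i\in\mathcal K_i$, with the forecasts summing to that point. A request is what the controller asks for, and a forecast is what it counts on receiving.

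\begin{itemize}
\item \emph{Rule A}, for part (a). Put $\mathcal K_i=\beta_i\mathcal B_i$, $\mathcal U=\sum_{i\notin T}\mathcal K_i$, and $\mathcal E=\sum_{i\in T}F^{d_i}\mathcal K_i$. Write the point as $\sum_{i\notin T}\rho_i$, set $\rho_i=0$ on $T$, and let $b_i=\rho_i$.
\item \emph{Rule B}, for the first alternative in (b). Choose $\beta$ for which the maximum in \eqref{eq:theta} is below $1/(2|\lambda|^d)$. Put $\mathcal K_i=\beta_i\mathcal B_i$, $\mathcal U=\sum_i\mathcal K_i$, and $\mathcal E=\bigcup_{|T|\le p}2F^d\sum_{i\in T}\mathcal K_i$. Write the point as $\sum_i\rho_i$ and let $b_i=\rho_i$.
\item \emph{Rule C}, for the second alternative. Let $\mathcal I=\{i\mid c^*g_i\ne0\}$ for $c\in\mathcal L_\lambda$, so that $|\mathcal I|=\kappa:=\kappa(\lambda)$. Since $N$ has one Jordan block, the vectors $N^jP_\lambda g_i$ span $E_\lambda$ for each $i\in\mathcal I$. Let $\mathcal B$ be one fixed set $\mathcal B_i$ with $i\in\mathcal I$. Put $\mathcal K_i=\mathcal B$ on $\mathcal I$ and $\mathcal K_i=\{0\}$ elsewhere, $\mathcal U=(\kappa-p)\mathcal B$, and $\mathcal E=pF^d\mathcal B$. Write the point as $(\kappa-p)\rho$, and let $\rho_i=\rho$ and $b_i=(1-p/\kappa)\rho$ on $\mathcal I$.
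\end{itemize}
The budgets never depend on $T$, and neither do Rules B and C.

For large $M$ we have $\mathcal E\subset\inte\mathcal U$. For Rules A and B, the assumed strict inequalities remain true when the factor $|\lambda|$ is slightly increased, so this follows from the two parts of Lemma~\ref{lem:budget}. For Rule C, Lemma~\ref{lem:count} gives $p|\lambda|^d<\kappa-p$. The inclusion then follows from the first part of Lemma~\ref{lem:budget} and $0\in\inte\mathcal B$.

Each rule also satisfies
\begin{equation}\label{eq:error}
\sum_iF^{d_i}(\rho_i'-b_i)\in\mathcal E\qquad\text{whenever all }\rho'_i\in\mathcal K_i\text{ and }\rho'_i=\rho_i\text{ for }i\notin T.
\end{equation}
For Rules A and B this holds term by term. It remains true if some terms are omitted or come from different uses of the rule. For Rule C it follows from
\[
\sum_i(\rho_i'-b_i)=\sum_{i\in T\cap\mathcal I}\rho_i'+(p-|T\cap\mathcal I|)\rho\in p\mathcal B .
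\]

The map $x\mapsto(P_\lambda x)_\lambda$ identifies $P\R^n$ with the product of the spaces $E_\lambda$ considered here. From now on, $\mathcal K_i,\mathcal U,\mathcal E\subset P\R^n$ denote the products of the sets above, and the rules act componentwise.

\emph{Step 2: the limiters.} The matrix $F$ is invertible on $P\R^n$. Define the effect of a waveform by
\[
\psi_i(a):=\sum_{l=0}^{n-1}a(l)F^{-l}Pg_i .
\]
By the Cayley--Hamilton theorem, the range of $\psi_i$ consists of all $\phi(F)Pg_i$ with $\phi$ a real polynomial. By Hermite interpolation, it contains every vector whose $\lambda$-components lie in the spans of the vectors $N^jP_\lambda g_i$. In particular, it contains $\mathcal K_i$.

Given $\eta>0$, choose a finite $\mathcal A_i$ such that $\psi_i(\mathcal A_i)$ and $\mathcal K_i$ are at Hausdorff distance less than $\eta$. Regard the first samples of all these waveforms as independent variables. Each collision in \eqref{eq:label} is a nontrivial linear equation in them, because $C_SF^{\tau_i^S-1}g_i\ne0$. An arbitrarily small perturbation therefore makes all the maps \eqref{eq:label} injective.

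\emph{Step 3: the controller.} We use a predicted state, in the spirit of \cite{artstein}:
\begin{equation}\label{eq:z}
z_k:=\sum_{s<k}F^{k-1-s}Pw_s+\sum_i\Big(\sum_{s\le k-d_i}F^{k-1-s}\psi_i(a_{i,s})+\sum_{k-d_i<s<k}F^{k-1-s}b_{i,s}\Big).
\end{equation}
Here $s\ge0$, and $b_{i,s}$ is the forecast made at time $s$. At time $k$ the controller picks an explanation and evaluates \eqref{eq:z} on it, obtaining $\hat z_k$. It applies the rules to the point $-F\hat z_k$. It then sends each actuator a waveform whose effect is within $\eta$ of the request.

We must check that $-F\hat z_k\in\mathcal U$ for all $k$. This holds for $\hat z_0=0$. Suppose that it holds up to time $k$. With $s_i:=k+1-d_i$, definition \eqref{eq:z} gives
\begin{equation}\label{eq:rec}
z_{k+1}=\Big(Fz_k+\sum_ib_{i,k}\Big)+Pw_k+\sum_{i:\,s_i\ge0}F^{d_i-1}\big(\psi_i(a_{i,s_i})-b_{i,s_i}\big).
\end{equation}
Below, the constants in $O(\cdot)$ do not depend on $k$, $\eta$, $\delta$, or the run. For small $\delta$, Lemma~\ref{lem:decode} gives $\hat z_l-z_l=O(\delta)$ for $l\le k+1$. The first parenthesis equals $F(z_k-\hat z_k)$ and is thus $O(\delta)$. Each $\psi_i(a_{i,s_i})$ is within $\eta$ of a point of $\mathcal K_i$, which can be taken to be the request if $i\notin T$. In part (b) all $s_i$ coincide. Hence \eqref{eq:error} applies, and
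\begin{equation}\label{eq:inv}
\operatorname{dist}(F\hat z_{k+1},\mathcal E)=O(\eta+\delta).
\end{equation}
The compact set $\mathcal E$ lies in the interior of the symmetric set $\mathcal U$. Choosing first $\eta$, then the command sets, and then $\delta$, we obtain $-F\hat z_{k+1}\in\mathcal U$.

\emph{Step 4: safety.} By Step 3, $z_k$ is bounded uniformly over all runs. A waveform received at time $s\le k-n$ contributes exactly $F^{k-1-s}\psi_i(a_{i,s})$ to $Px_k$. Since $d_i\le n$, the difference $Px_k-z_k$ involves only the last $n-1$ waveforms and forecasts of each actuator, so it is bounded. The component $(I-P)x_k$ obeys a stable recursion with bounded inputs. Thus $x_k$ and $u_k$ are uniformly bounded.

Now multiply the limiter outputs and $\delta$ by $t>0$, and let the controller divide its measurements by $t$. Every run is scaled by $t$. For small $t$, the physical bounds hold and $\mathcal D$ is avoided.

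\emph{Step 5: part (a) without disclosure, for $p=1$.} The spans of the $\mathcal K_i$ add up to $P\R^n$. Fix linear maps $\rho_i(\cdot)$ into these spans with $\sum_i\rho_i(z)=z$. For small $z$ we have $\rho_i(z)\in\mathcal K_i$.

The controller starts with requests and forecasts both equal to $\rho_i(-F\hat z_k)$. As long as all the identified commands $a_{i,s}$, $s\le k-d_i$, equal those sent, \eqref{eq:rec} shows that $\hat z_k$ and all requests are $O(\eta+\delta)$. Suppose that the first disagreement is seen at time $k+1$. It reveals $T=\{i\}$. The controller resets the past forecasts of actuator $i$ to zero, which changes $z_{k+1}$ and $\hat z_{k+1}$ by the same $O(\eta+\delta)$ amount. By \eqref{eq:rec}, estimate \eqref{eq:inv} holds with $\mathcal E=F^{d_i}\mathcal K_i$. The controller continues with Rule A, and Steps 3 and 4 apply. \qed

\begin{remark}
The construction needs only that $\mathcal D$ stay away from the origin. Boundedness of the safe set is used in Theorem~\ref{thm:nec} alone. The tolerated noise level $\delta$ can be very small, because the controller has to resolve the values of \eqref{eq:label}. We make no claim that $\delta$, or the cost of computing an explanation, is close to optimal.
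\end{remark}

\subsection{Exact Tests}

Consider a continuous-time plant $\dot x=Ax+Bu$, $y=Cx$. Its sampled model with period $h$ is \eqref{eq:plant} with $F=e^{Ah}$ and $G=\int_0^he^{At}dt\,B$. For an eigenvalue $\mu$ of $A$, define $\theta_p(\mu)$ and $\kappa(\mu)$ as before, using the left eigenvectors of $A$ and the columns of $B$.

\begin{theorem}\label{thm:main}
Consider the following two conditions.
\begin{enumerate}
\item $(A,C_S)$ is detectable for every set $S$ of at most $2q$ sensors.
\item $\theta_p(\mu)<1/2$ for every eigenvalue $\mu$ of $A$ with $\re\mu\ge0$.
\end{enumerate}
If both hold, the sampled plant is securable for all sufficiently small $h>0$. If either fails, it is not securable for any $h>0$, even with disclosure.
\end{theorem}
\pf Left and right eigenvectors of $A$ for $\mu$ are eigenvectors of $F$ for $\lambda=e^{\mu h}$. For a left eigenvector $c$,
\begin{equation}\label{eq:zoh}
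c^*G=\Big(\int_0^he^{\mu t}dt\Big)c^*B .
\end{equation}
For small $h$, the scalar in \eqref{eq:zoh} is nonzero. Also, $A=h^{-1}\log F$ is a polynomial in $F$, so the two matrices have the same eigenspaces. Hence $\theta_p(\lambda)=\theta_p(\mu)$, and condition 1 gives $2q$-detectability. Since $d\le n$, we have $|\lambda|^d\to1$ as $h\to0$. Theorem~\ref{thm:suf}(b) now applies.

Conversely, let the sampled plant be securable with disclosure for some $h$. Theorem~\ref{thm:nec} and the PBH test give condition 1. Restrict \eqref{eq:nec} to the left eigenvectors of $A$ for $\mu$. The inequality is strict, so the scalar in \eqref{eq:zoh} is nonzero and can be cancelled. Since $|\lambda|\ge1$, condition 2 follows. \qed

\vspace{1ex}
In discrete time the attack grows before the controller can answer it, and the tolerable share drops below one half.

\begin{corollary}\label{cor:exact}
For the plant \eqref{eq:plant}, the following hold.

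(i) If $q=0$, the plant is securable with disclosure if and only if it is detectable and \eqref{eq:suf} has a solution $\beta\ge0$ for each critical $\lambda$.

(ii) If $p=1$, the plant is securable if and only if it is $2q$-detectable and \eqref{eq:suf} has a solution $\beta\ge0$ for each critical $\lambda$.

(iii) Suppose that the plant is $2q$-detectable, that all $\tau_i^S$ equal one number $\tau$, and that every eigenvalue with $|\lambda|>1$ has geometric multiplicity one. Then it is securable if and only if $\theta_p(\lambda)<1/(1+|\lambda|^\tau)$ for each critical $\lambda$.

In particular, if $q=0$, $C=I$, and all critical eigenvalues have geometric multiplicity one, then the plant is securable if and only if
\begin{equation}\label{eq:law}
\kappa(\lambda)>(1+|\lambda|)\,p\qquad\text{for every critical }\lambda .
\end{equation}
\end{corollary}
\pf If $q=0$ or $p=1$, conditions \eqref{eq:nec} and \eqref{eq:suf} coincide. This gives (i) and (ii). In (iii), solvability of \eqref{eq:nec} is equivalent to the stated bound. Theorem~\ref{thm:suf}(b) gives the converse, through its first alternative when $|\lambda|=1$ and its second when $|\lambda|>1$. Lemma~\ref{lem:count} turns (iii) into \eqref{eq:law}. \qed

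\subsection{Actuator Redundancy}

For fixed weights, a share below $1/2$ in \eqref{eq:theta} is the condition for $\ell_1$ minimization to correct $p$ errors in the linear code $\{(\beta_ic^*g_i)_i\}$ \cite{candes}. Here the weights can be chosen. Part (b) below uses the scaling of Barthe \cite{barthe} and Forster \cite{forster}, in the manner of Lewis's change of density \cite{lewis}. Part (c) uses a packing argument known from the study of neighborly polytopes \cite{linial}.

\begin{theorem}\label{thm:index}
(a) $\theta_1(\lambda)<1/2$ if and only if $\kappa(\lambda)\ge3$.

(b) Suppose that there are $\sigma$ disjoint groups of actuators, each of which alone makes the plant stabilizable. Then $\theta_p(\lambda)\le p/\sigma$ for every critical $\lambda$.

(c) Let $s\ge1$, $n\ge2^s$, and $F=I_n$. Let $G\in\R^{n\times(n+s)}$ have every $n$ columns independent. The plant remains controllable without any $s$ actuators, yet $\theta_2(1)\ge1/2$.
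\end{theorem}
\pf (a) Necessity is Lemma~\ref{lem:count}. Let $\kappa(\lambda)\ge3$. The vectors $\chi=(c^*g_i)_i$ with $c\in\mathcal L_\lambda\cup\{0\}$ form a subspace, which we write as the kernel of a matrix with columns $H_i$. For $c\ne0$, the vector $\chi$ has at least three nonzero entries. Hence any two columns $H_i,H_j$ are independent, and the strict Cauchy--Schwarz inequality gives
\[
\|H_i\|\,|\chi_i|=\frac{\big|\sum_{j\ne i}\chi_jH_i^*H_j\big|}{\|H_i\|}<\sum_{j\ne i}\|H_j\|\,|\chi_j| .
\]
Take $\beta_i=\|H_i\|$.

(b) Choose coordinates $\xi\in\C^r$ on the left eigenspace, so that $c^*g_i=\xi^*f_i$. By the PBH test, the vectors $f_i$ of each group contain a basis of $\C^r$. Keep one basis from each group, and give all other actuators weight zero. With sums over the kept actuators, define
\[
Q(t):=\sum_ie^{t_i}f_if_i^*,\qquad \Phi(t):=\log\det Q(t)-\frac1\sigma\sum_it_i .
\]
For each of the $\sigma$ bases, $\log\det Q(t)$ is at least a constant plus the sum of the $t_i$ over that basis. Averaging these bounds shows that $\Phi$ is bounded below. Since $\Phi$ is smooth, for any $\epsilon>0$ there is $t$ with $\|\nabla\Phi(t)\|\le\epsilon$.

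At this $t$, put $\tilde f_i=e^{t_i/2}Q^{-1/2}f_i$ and $\tilde\xi=Q^{1/2}\xi$. Then $\sum_i\tilde f_i\tilde f_i^*=I$ and $\partial_i\Phi=\|\tilde f_i\|^2-1/\sigma$. With $\beta_i=e^{t_i/2}\|\tilde f_i\|$, we get
\[
\beta_i|c^*g_i|=\|\tilde f_i\|\,|\tilde\xi^*\tilde f_i|\le\Big(\frac1\sigma+\epsilon\Big)\|\tilde\xi\|,
\qquad
\sum_i\beta_i|c^*g_i|\ge\sum_i\frac{|\tilde\xi^*\tilde f_i|^2}{\|\tilde\xi\|}=\|\tilde\xi\| .
\]
Hence $\theta_p(\lambda)\le p(1/\sigma+\epsilon)$ for every $\epsilon>0$.

(c) Suppose that weights $\beta$ with support $\mathcal I$ give a share below $1/2$ for $p=2$. Then $|\mathcal I|\ge n+1$, since otherwise some $c\ne0$ makes all but at most one term vanish. The subspace $Y=\{(\beta_ic^Tg_i)_{i\in\mathcal I}\mid c\in\R^n\}$ has codimension between $1$ and $s$ in $\R^{\mathcal I}$. For distinct coordinate vectors $e_i,e_j$ and any $\chi\in Y$,
\[
\|e_i-e_j+\chi\|_1\ge2-|\chi_i|-|\chi_j|+\sum_{l\ne i,j}|\chi_l|\ge2 .
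\]
In $\R^{\mathcal I}/Y$ with the quotient $\ell_1$ norm, the images of the $e_i$ thus have norm at most $1$ and mutual distance at least $2$. The unit balls around them have disjoint interiors and lie in the ball of radius $2$. Comparing volumes gives $|\mathcal I|\le2^s\le n$, a contradiction. \qed

\vspace{1ex}
The same proofs apply to $(A,B)$, with $A=0$ in part (c). Condition 2 of Theorem~\ref{thm:main} therefore requires stabilizability without any $2p$ actuators. That requirement is also sufficient if $p=1$, or if the relevant eigenvalues have geometric multiplicity one. For $p=2$, tolerating the removal of any fixed number of actuators is not sufficient in general. In contrast, $2p+1$ disjoint stabilizing groups always imply condition 2. By Lemma~\ref{lem:count}, $2p$ groups do not, even for a scalar plant.

\section{ILLUSTRATIVE EXAMPLE}

Let $p=1$, $q=0$, $C=I$, and
\[
F=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3),\qquad 1<\lambda_1<\lambda_2<\lambda_3,\qquad
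G=\begin{bmatrix}2&1&1\\1&2&1\\1&1&2\end{bmatrix}.
\]
No constant saturation levels $|u_{i,k}|\le\beta_i$ secure this plant. The attacker takes the actuator $i$ with the largest level and holds it at $\beta_i$. Its contribution $2\beta_i$ to the $i$th state is at least what the other two can cancel. With the disturbance $w_k=\delta e_i$, we get $[x_{k+1}]_i\ge\lambda_i[x_k]_i+\delta$, and the state diverges.

Every mode has $\kappa=3$. By \eqref{eq:law}, the plant is securable exactly when $\lambda_3<2$. Up to quantization and scaling, limiter $i$ accepts the waveforms for which the three numbers
\[
G_{ji}\big(a(0)+a(1)\lambda_j^{-1}+a(2)\lambda_j^{-2}\big),\qquad j=1,2,3,
\]
lie in $[-1,1]$. The actuators then have equal authority over each mode, and the controller requests $-F\hat z_k/2$ from all of them. Up to the small errors in \eqref{eq:inv}, two honest actuators cancel the predicted state, and the third adds at most $1$ to each coordinate. The next request is therefore at most about $\lambda_j/2<1$ in coordinate $j$. If $\lambda_3\ge2$, every choice of limiters and controller fails.

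\section{CASE STUDY: PLATOONING}

In the platoon of \cite{source}, a trusted cruise controller stabilizes the vehicles, and only a secondary input is attacked. We remove that trusted loop, so that any acceleration command can be hijacked. Take $n_v\ge2$ vehicles, each with $s$ separately commanded actuators. The gap errors $\xi_j$ and speed errors $\nu_j$ obey
\begin{align*}
\xi_{j,k+1}&=\xi_{j,k}+h(\nu_{j+1,k}-\nu_{j,k}), && j=1,\dots,n_v-1,\\
\nu_{j,k+1}&=(1-f_j)\nu_{j,k}+h\textstyle\sum_{l=1}^su_{jl,k}, && j=1,\dots,n_v,
\end{align*}
plus small disturbances, with friction coefficients $f_j\in(0,1)$. Let $C=I$ and $q=0$, and let safety impose two-sided bounds on all gap and speed errors.

The only critical eigenvalue is $1$, with multiplicity $n_v-1$. Its left eigenvectors are the nonzero functionals
\[
c^*x=\sum_{j=1}^{n_v-1}\alpha_j\xi_j+h\sum_{j=1}^{n_v}\frac{\alpha_{j-1}-\alpha_j}{f_j}\,\nu_j,\qquad \alpha_0=\alpha_{n_v}=0 .
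\]
Give each actuator of vehicle $j$ the weight $f_j/h^2$. Its term in \eqref{eq:theta} is then $|\alpha_{j-1}-\alpha_j|$. The differences $\alpha_{j-1}-\alpha_j$ sum to zero, so no vehicle holds more than half of the total. Thus $\theta_p(1)\le p/(2s)$. Taking a single nonzero $\alpha_j$ shows that $\kappa(1)\le2s$, so Lemma~\ref{lem:count} gives $\theta_p(1)=\min\{1,p/(2s)\}$.

By Corollary~\ref{cor:exact}(iii), the platoon is securable exactly when $p<s$, whatever its length and friction coefficients. With one actuator per vehicle, no local limiters withstand even one hijacked channel. With two, any single hijacked channel can be tolerated.

\section{CONCLUSION}

For bounded safe sets and small disturbances, we have characterized the continuous-time LTI plants that local actuator limiters can secure under fast sampling, when any $p$ actuators and $q$ sensors may be hijacked. The sensors must pass the known rank test, and the actuators must pass a weighted-majority test at each eigenvalue in the closed right half-plane. For discrete-time plants, the test is exact in the cases of Corollary~\ref{cor:exact}, where it shows how instability and delay reduce the attacker's tolerable share.

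Two questions remain. For a fixed discrete-time plant and $p\ge2$, our conditions for securability without disclosure need not meet if the delays differ, or if an eigenvalue outside the unit circle has geometric multiplicity above one. With a common delay $\tau$, the unresolved range is $1/(2|\lambda|^\tau)\le\theta_p(\lambda)<1/(1+|\lambda|^\tau)$. We have also not determined the largest disturbance that a securable plant can tolerate.

\end{document}
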